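# TIGHTROPE: THE MINIMAX REGRET EXPONENT OF HISTORY-WISE SAFE EXPLORATION IN TABULAR CMDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider exploration in tabular constrained Markov decision processes when each of $m$ expected remaining costs must respect a budget $b$ after every history of every episode. A known baseline has slack $\kappa$ at every state. We show that the slack sets the *exponent* of the minimax regret. Over $K$ episodes the rate is $K^{\theta}(SA)^{1-\theta}$, up to logarithms, polynomial factors in the horizon, and an arbitrarily small change in $\theta$. A variational formula gives $\theta\in[1/2,1]$ for every $m$ and all but at most countably many slacks. For two costs we solve it completely: $1/\theta$ is the root $p$ of
$$\int_1^{b/\kappa-1}\frac{y^p}{(1+y)^2}\,dy=\frac12,$$
clipped to $[1,2]$, with $p=\infty$ when $\kappa\ge b/2$. Regret is linear below $\kappa/b\approx0.232$ and of order $\sqrt{SAK}$ above $\kappa/b\approx0.302$. Every intermediate exponent occurs. For many costs, the whole transition takes place when the baseline uses a fraction $(1+o(1))\ln m/m$ of each budget. Our algorithm, TIGHTROPE, solves polynomially many linear programs of polynomial size for fixed $m$.

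## 1 INTRODUCTION

A constrained Markov decision process (CMDP) asks for high reward subject to bounds on expected costs (Altman, 1999). When the model is unknown, a strictly safe baseline lets a learner respect these bounds while exploring. If the constraint is checked once before each episode, the price is known. TRAPEZE (Anonymous, 2026) attains the minimax rate $(1+H/\kappa)\sqrt{SAH^3K}$, in which the slack only changes a prefactor. We ask what the slack does when the guarantee must survive what happens during the episode.

An episode-wise guarantee can expire at the first step. TRAPEZE is safe before it tosses the coin that selects the baseline or an uncertified candidate. After the toss, the expected cost can be as large as $H$. Even an optimal CMDP policy may accept great risk in one branch because another branch is harmless (Haviv, 1996). History-wise safety rules this out by bounding the expected remaining cost whatever has happened so far. For indicator costs, it keeps the conditional probability of each kind of failure below $b$ at all times.

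With several costs, the baseline is no longer a harmless refuge. Falling back on it to repair one cost can raise another that the policy had kept low. An earlier decision may have spent that saving, so it must now fall back as well. These repairs compound, and the accumulated Lagrange multipliers develop a power-law tail. If the tail index is $p\ge1$, a set of histories of probability $SA/K$, which is too rare to learn, can cost $(SA/K)^{1-1/p}$ in every episode. We prove that this mechanism determines the minimax exponent.

Two obstacles stand in the way of an upper bound. First, pathwise bounds on the multipliers can be exponential in $H$. We use moment bounds along a continuous path from optimistic to pessimistic planning. Second, trajectory returns cannot certify exponentially many histories, while coordinatewise confidence sets lose a factor $S$ in sample size. We certify each transition estimate locally with a reusable holdout.

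**Contributions.**

- We give a history-wise safe learner with regret $\widetilde O(HK^{1/p}(SAH^3)^{1-1/p})$ for $p\in(1,2]$ below a critical moment (Theorem 3).
- We prove the lower bound $\Omega(HK^{1/p}(SA)^{1-1/p})$ for $p\ge1$ above the same moment (Theorem 8). The linear phase persists even if the learner may exceed the budget by a small constant factor (Proposition 9).
- We compute the critical moment exactly for two costs and locate the transition sharply for many costs (Theorem 11).

## 2 RELATED WORK

**Episode-wise safe CMDPs.** Liu et al. (2021) obtained $\sqrt K$ regret from a known baseline, and Anonymous (2026) obtained the tabular minimax rate. Kitamura et al. (2025) treat linear CMDPs. Zuo and Stradi (2026) separate the baseline's slack from the Slater margin under adversarial losses. In these results the exponent of $K$ does not depend on the slack. Our hard instances chain the safety gate of Vaswani et al. (2022) and Anonymous (2026), and end in a version of the latter's contextual direct sum.

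**Constraints within an episode.** State-wise bounds on remaining risk appear in Geibel and Wysotzki (2005), Ma et al. (2021), and Lee et al. (2021). Zhang et al. (2022) solve planning with one such constraint at every history in a known model. Bounds on one-step costs (Zuo et al., 2026) or on realized running costs (McMahan and Zhu, 2024) are different requirements. We know of no published minimax regret rate for our setting.

**Promises, profiles, and holdouts.** Promised values and cumulative multipliers come from dynamic contract theory (Spear and Srivastava, 1987; Marcet and Marimon, 2019). Doubling blocks and profile counting are due to Zhang et al. (2024). From Anonymous (2026) we take the separation of planning from certification, and the use of fixed multipliers to keep continuation values independent of current-stage data. Our holdout argument is the description-length method of Dwork et al. (2015) and Blum and Hardt (2015).

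Table 1: Minimax regret in $(S,A,K)$ for fixed $m,b,\kappa$. Logarithms and powers of $H$ are omitted. Each row competes with the best policy that is safe in its own sense.

| Work | Safety | Regime | Rate |
|---|---|---|---|
| TRAPEZE | episode-wise | $m=1$ | $\sqrt{SAK}$ |
| This work | history-wise | $m=2$, $\kappa/b>0.302\ldots$ | $\sqrt{SAK}$ |
| This work | history-wise | $m=2$, intermediate slack | $SA\,(K/SA)^{\theta\pm o(1)}$, $\frac12<\theta<1$ |
| This work | history-wise | $m=2$, $\kappa/b<0.231\ldots$ | $K$ |
| This work | history-wise | general $m$ | Corollary 10 |

## 3 PROBLEM FORMULATION

The CMDP has $S$ states, $A$ actions, horizon $H$, and initial state $s_1$. A visit to a cell $(s,a,h)$ returns a fresh next state with law $P_h(\cdot\mid s,a)$, a reward in $[0,1]$ with mean $r_h(s,a)$, and a cost vector in $[0,1]^m$ with mean $c_h(s,a)$. The functions $P,r,c$ are unknown. Vector inequalities are coordinatewise, and $|\cdot|$ is the $\ell_1$ norm.

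**Assumption 1 (Known state-wise safe baseline).** *The learner knows $0<\kappa<b$ and a Markov policy $\pi_0$ whose expected remaining cost is at most $(b-\kappa)\mathbf 1$ from every state and stage.*

Put $\sigma=\kappa/b$, $\alpha=1-\sigma$, and $\xi=\min\{1,\kappa\}$.

A randomized policy on state-action histories is *safe* if its expected remaining cost is at most $b\mathbf 1$ at every history it can reach. Let $\pi^\star$ be a best safe policy, with reward value $V^\star$.

Let $\mathcal H_{k-1}$ contain all observations and coins of the first $k-1$ episodes. It determines the policy $\mu_k$ of episode $k$. Let $\mathcal H_{k,h}$ add the observations and coins of episode $k$ up to arrival at its $h$th state. A run is *history-wise safe* if
$$\mathbb E\Big[\sum_{t=h}^H c_t(S_{k,t},A_{k,t})\,\Big|\,\mathcal H_{k,h}\Big]\le b\mathbf 1\qquad\text{for all }k\le K,\ h\le H.\tag{1}$$
Define $\mathrm{Regret}(K)=\sum_k(V^\star-V^{\mu_k})$. A learner is *admissible* if (1) holds with probability at least $0.9$ on every instance satisfying Assumption 1. Let $\mathfrak R$ be the minimax expected regret of admissible learners.

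The rate is governed by an extremal problem that involves no MDP. For an adapted, coordinatewise nondecreasing process $(L_t)_{t=0}^T$ in $\mathbb R_+^m$, write
$$u_{t,i}=\mathbb P(L_{T,i}>L_{t-1,i}\mid\mathcal F_t)$$
for the probability that coordinate $i$ is *raised* now or later.

**Definition 2 (Cascade and critical moment).** An *$\alpha$-cascade* is such a process on a finite filtered probability space, with $|L_0|\le1$ and
$$L_t\cdot u_t\le\alpha|L_t|\qquad\text{whenever }L_t\ne L_{t-1}.\tag{2}$$
Taking the inner supremum over all $\alpha$-cascades of all lengths, set
$$p_m(\alpha)=\sup\Big\{p\ge0:\sup_L\mathbb E|L_T|^p<\infty\Big\},\qquad\theta_m(\alpha)=\frac1{\min\{2,\max\{1,p_m(\alpha)\}\}}.$$

The function $p_m$ is nonincreasing. By (2), the coordinates raised at time $t$ sum to at most $\alpha|L_t|$, so $|L_t|\le|L_{t-1}|/(1-\alpha)$. Freezing a process from a stopping time onward only decreases $u$, and therefore preserves (2).

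## 4 TIGHTROPE: ALGORITHM AND DATA FLOW

### 4.1 OPERATIONAL OVERVIEW

During an episode the learner carries a *promise* $v$, which bounds its expected remaining cost in units of $b$. It also carries a *meter* $G\in[0,1]$, which adds up the uncertainty of the actions taken so far. It keeps promises pessimistically and earns a bonus for advancing the meter.

The inputs include $p\in(1,2]$ and $\alpha'\in(\alpha,1)$. With a sufficiently large constant $C_m$, set
$$\beta=\frac{\alpha'-\alpha}2,\qquad\iota=C_m\log^2\frac{2SAHK}\delta,\qquad\mathsf C=\frac{SAH^3\iota^2}{\xi^3},\qquad\omega=(K/\mathsf C)^{1/p}.$$

### 4.2 TRAINING AND AUDIT BLOCKS

From each episode, the learner keeps only the sample at one independent, uniformly random stage. The kept samples of a cell fill successive blocks. Its $\ell$th block $q$, for $\ell\ge0$, has $n_q=2^\ell$ *training* samples and $n_q$ *audit* samples. A completed block is installed in place of its predecessor.

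Training samples give $\widehat P,\widehat r,\widehat c$. Audit samples give a second transition estimate $\check P$. Each block has a coefficient $\Gamma_q$, initially $\iota$. The uncertainty and width of a cell are
$$g=\min\Big\{1,\ \frac1K\Big\lceil K\,\frac{36H\Gamma_q}{\beta^2\xi^2n_q}\Big\rceil\Big\},\qquad d=\beta\sqrt{g/H},\tag{3}$$
with $g=1$ before any block is installed.

### 4.3 PLANNING WITH PROMISES AND MENUS

Promises lie in $\mathcal V=\{0,1/K,\dots,1\}^m$, and meter values are multiples of $1/K$. We define feasible promises and values $F_h(s,G,v)$ backward. At stage $H+1$, every promise is feasible and has value zero.

Fix stage $h+1$ and a meter value $G'$. Let $\mathcal Y(s')$ be the set of points $(v',F_{h+1}(s',G',v'))$ with $v'$ feasible. A *menu* is a map $\varphi$ from states to promises that selects, for some common direction in $\mathbb R^{m+1}$, the unique maximizer in every $\mathcal Y(s')$. Menus have two properties.

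- There are at most $(S(K+1)^{2m}+1)^{m+1}$ of them. Indeed, the selection is constant on each cell of an arrangement of at most $S(K+1)^{2m}$ hyperplanes.
- For every distribution $\widehat P$, the polytope $\sum_{s'}\widehat P(s')\operatorname{conv}\mathcal Y(s')$ is the convex hull of the points produced by menus. Indeed, the two support functions agree in generic directions.

At $(h,s,G)$ there are three kinds of option. Each has a vector charge and a payoff.

1. **Hand-over.** Follow $\pi_0$ from now on. The charge is $\alpha\mathbf 1$ and the payoff is $0$.
2. **Probe** of an action with $G+g\ge1$. With probability $\xi$, take the action and then hand over. Otherwise hand over at once. In both cases the meter is set to $1$. The charge is $\mathbf 1$ and the payoff is $H\omega(1-G)$.
3. **Regular step** with an action having $G'=G+g<1$ and a menu $\varphi$ for $G'$. Take the action and adopt the promise $\varphi(s')$ at the next state $s'$. The charge is $\widehat c/b+d\mathbf 1+\widehat P\varphi$. The payoff is $\widehat r+H\omega g+\widehat PF_{h+1}(\cdot,G',\varphi(\cdot))$.

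A promise $v$ is feasible if some distribution over options has expected charge at most $v$. Then $F_h(s,G,v)$ is the largest expected payoff of such a distribution. Ties are broken deterministically. The promise $\mathbf 1$ is always feasible.

Write $F_h=\widehat R_h+H\omega\widehat G_h$, where $\widehat R_h\in[0,H]$ and $\widehat G_h\in[0,1]$ are the expected remaining reward and meter increase in the empirical model. By Cauchy–Schwarz, every trajectory with final meter $G$ satisfies
$$\sum_{\text{regular steps}}d\le\beta\sqrt G.\tag{4}$$

### 4.4 LOCAL CERTIFICATION AND SAFE DEPLOYMENT

For every $G'$ and every menu $\varphi$ for stage $h+1$, the test family $\mathcal W_h$ contains the $[0,1]$-valued functions
$$\varphi_1,\dots,\varphi_m,\qquad\widehat R_{h+1}(\cdot,G',\varphi(\cdot))/H,\qquad\widehat G_{h+1}(\cdot,G',\varphi(\cdot)).$$
To *audit* an installed stage-$h$ block, double $\Gamma_q$ until
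$$n_q\Big(\sqrt{\widehat Pf}-\sqrt{\check Pf}\Big)^2\le\Gamma_q\qquad\text{for all }f\in\mathcal W_h.\tag{5}$$
Coefficients persist across episodes. Audit samples are used for nothing else.

**Algorithm 1: TIGHTROPE.** In each episode:

1. For $h=H,\dots,1$, build the menus and $\mathcal W_h$, audit the installed stage-$h$ blocks, evaluate (3), and solve the linear programs defining $F_h$.
2. Start at $s_1$ with meter $0$ and promise $\mathbf 1$, and draw options from the optimal distributions.
3. Keep one sample as in Section 4.2, and install its block if it is complete.

## 5 ANALYSIS AND MINIMAX UPPER BOUND

### 5.1 MAIN GUARANTEE

In this section and Appendices A and B, constants depend only on $(m,\alpha,\alpha',p)$.

**Theorem 3 (History-wise safe regret).** *Suppose Assumption 1 holds, $\alpha<\alpha'<1$, $1<p\le2$, and $p<p_m(\alpha')$. With probability at least $1-\delta$, every policy deployed by* TIGHTROPE *is safe, (1) holds, and*
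$$\mathrm{Regret}(K)\le C\,H\,K^{1/p}\big(SAH^3\iota^2/\xi^3\big)^{1-1/p}.$$

Four lemmas give the result. Let $G_k$ be the final meter in episode $k$, let $\overline G_k=\mathbb E[G_k\mid\mathcal H_{k-1}]$, and let $F^k$ be that episode's value $F_1(s_1,0,\mathbf 1)$.

### 5.2 CERTIFIED WIDTHS AND SAFETY

Adaptivity may bias the training estimates at a few cells. The audit finds those cells, and profile counting shows that their total effect is small.

**Lemma 4 (Certified widths).** *Fix a deterministic family $\mathcal W^\star$ of at most $(m+1)SAH(K+1)^{m+1}$ functions from states to $[0,1]$. With probability at least $1-\delta$, we have $\sum_k\overline G_k\le C\mathsf C$. On the same event, in every episode, every stage-$h$ cell with $g<1$ satisfies*
$$\frac{\max\{|\widehat r-r|,\|\widehat c-c\|_\infty\}}\xi+2\Big|\sqrt{\widehat Pf}-\sqrt{Pf}\Big|+\frac1K\le d\qquad\text{for all }f\in\mathcal W_h\cup\mathcal W^\star.\tag{6}$$

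The middle term in (6) is at least $|(\widehat P-P)f|$.

**Lemma 5 (Safety and evaluation).** *On the event of Lemma 4, every $\mu_k$ is safe, (1) holds, and $V^{\mu_k}\ge F^k-10H\omega\overline G_k-H/\omega$.*

### 5.3 MULTIPLIER MOMENTS AND THE PRICE OF PESSIMISM

Optimal multipliers satisfy (2) up to a martingale term that comes from the objective.

**Lemma 6 (Multiplier moments).** *On a finite filtered probability space, let $\Lambda$ be adapted and nondecreasing in $\mathbb R_+^m$, with $\Lambda_0=0$ and raise probabilities $u$. Let $Z\ge0$. Suppose that every raise satisfies*
$$\Lambda_t\cdot u_t\le(\alpha'-\beta)|\Lambda_t|+\mathbb E[Z\mid\mathcal F_t].$$
*If $1<p<p_m(\alpha')$, then $\big\||\Lambda_T|\big\|_p\le C_0\|Z\|_p$.*

**Lemma 7 (Price of pessimism).** *There is a choice of $\mathcal W^\star$ such that, on the event of Lemma 4, $\omega\ge2e^{8C_0}$ implies $F^k\ge V^\star-CH\omega^{1-p}$ for every $k$.*

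*Proof of Theorem 3.* Lemma 5 gives safety. If $\omega<2e^{8C_0}$, then $K\le C\mathsf C$, and the trivial bound $HK$ suffices. Otherwise, since $1/\omega\le\omega^{1-p}$, Lemmas 4, 5 and 7 give
$$\mathrm{Regret}(K)\le CH(K\omega^{1-p}+\omega\mathsf C)=2CHK^{1/p}\mathsf C^{1-1/p}.\qquad\square$$

## 6 MATCHING LOWER BOUND AND MINIMAX OPTIMALITY

Constants in this section may also depend on $b$, but never on $S,A,H,K$.

**Theorem 8 (Matching lower bound).** *Let $0<\alpha'<\alpha$, $p\ge1$, and $p>p_m(\alpha')$. There are $c,C>0$ such that, whenever $S\ge C$, $A\ge2$, $K\ge SA$, and $H\ge C\log K$,*
$$\mathfrak R\ge c\,H\,K^{1/p}(SA)^{1-1/p}.$$

*Proof sketch.* We turn a heavy-tailed cascade into a chain of safety gates. The chain ends in $\Theta(S)$ states, each with one unknown cost-free action, reached with total probability of order $SA/K$. The cascade is a dual certificate that wrong guesses there force much more frequent retreats earlier. Appendix C gives the proof. $\square$

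**Proposition 9 (Robustness of the linear phase).** *Suppose $p_m(\alpha')<1$ for some $0<\alpha'<\alpha$. There are $\eta,\delta_0,c,C>0$ with the following property. Let $S,K\ge C$, $A\ge2$, and $H\ge C\log K$. If a learner satisfies (1) with budget $(1+\eta)b$ with probability at least $1-\delta_0$ on every instance, then its expected regret is at least $cHK$ on some instance.*

In this phase, learning takes $e^{\Omega(H)}$ episodes with constantly many states and two actions.

**Corollary 10 (Minimax rate).** *Suppose $\theta_m$ is continuous at $\alpha$, as holds for all but at most countably many $\alpha$. Put $\theta=\theta_m(\alpha)$. For every $\varepsilon>0$ there are $c,C>0$ such that, in the range of Theorem 8,*
$$c\,H\,SA\Big(\frac K{SA}\Big)^{\theta-\varepsilon}\ \le\ \mathfrak R\ \le\ \widetilde O\Big(H^{5/2}SA\Big(\frac K{SA}\Big)^{\theta+\varepsilon}\Big).$$

*Proof.* A monotone function has at most countably many discontinuities. If $\theta<1$, apply Theorem 3 with $1/p$ slightly above $\theta$ and $\delta=1/(10K)$. If $\theta>1/2$, apply Theorem 8 with $1/p$ slightly below $\theta$. Continuity supplies $\alpha'$ in both cases. At $\theta=1$ the upper bound is trivial. At $\theta=1/2$, use instances with zero costs, where every learner has worst-case expected regret $\Omega(\min\{HK,\sqrt{SAH^3K}\})$ for $S,H\ge8$ and $A\ge2$ (Anonymous, 2026, Appendix E.2). $\square$

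It remains to compute the exponent.

**Theorem 11 (Phase diagram).**

*(a) If $\alpha<1/m$, and in particular if $m=1$, then $p_m(\alpha)=\infty$.*

*(b) If $\sigma\ge1/2$, then $p_2(\alpha)=\infty$. If $\sigma<1/2$, then $p_2(\alpha)$ is the unique root of*
$$J_\sigma(p):=\int_1^{\alpha/\sigma}\frac{y^p}{(1+y)^2}\,dy=\frac12.$$
*Hence $\theta_2$ is continuous. It equals $1$ for $\sigma\le\sigma_1$, equals $1/2$ for $\sigma\ge\sigma_2$, and strictly decreases in $\sigma$ between them. The thresholds $\sigma_1\approx0.2320$ and $\sigma_2\approx0.3022$ solve*
$$\ln(2\sigma_1)=\sigma_1-1,\qquad 1/\sigma_2-\sigma_2+2\ln(2\sigma_2)=2.$$

*(c) Fix $\varepsilon\in(0,1)$. For all large $m$, we have $p_m(\alpha)\ge3$ if $\alpha\le(1-\varepsilon)\ln m/m$, and $p_m(\alpha)<1$ if $\alpha\ge(1+\varepsilon)\ln m/m$.*

The proof is in Appendix D.

## 7 CONCLUSION

Under history-wise safety, the baseline slack determines the learning exponent through a critical moment of the Lagrange multipliers. Our bounds match in the exponents of $S$, $A$, and $K$. They leave open the optimal power of $H$ and the subpolynomial factors. For fixed $m\ge3$, we have not found a closed form for $\theta_m$ or excluded discontinuities.

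## REFERENCES

E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

Anonymous. TRAPEZE: Minimax-optimal episode-wise safe exploration in tabular CMDPs. Under review, 2026.

A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

P. Geibel and F. Wysotzki. Risk-sensitive reinforcement learning applied to control under constraints. *JAIR*, 2005.

M. Haviv. On constrained Markov decision processes. *Operations Research Letters*, 1996.

T. Kitamura et al. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. *NeurIPS*, 2025.

J. Lee, S. Sedwards, and K. Czarnecki. Recursive constraints to prevent instability in constrained reinforcement learning. *MODeM Workshop*, 2021.

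T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, and C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. *NeurIPS*, 2021.

H. Ma et al. Feasible actor-critic: Constrained reinforcement learning for ensuring statewise safety. arXiv:2105.10682, 2021.

A. Marcet and R. Marimon. Recursive contracts. *Econometrica*, 2019.

J. McMahan and X. Zhu. Anytime-constrained reinforcement learning. *AISTATS*, 2024.

S. Spear and S. Srivastava. On repeated moral hazard with discounting. *Review of Economic Studies*, 1987.

S. Vaswani, L. F. Yang, and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*, 2022.

H. Zhang, Y. Cheng, and V. Conitzer. Efficient algorithms for planning with participation constraints. *EC*, 2022.

Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.

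Q. Zuo and F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

Q. Zuo, F. E. Stradi, L. Xue, and S. Vakili. Instance-dependent regret for CMDPs with step-wise constraints. arXiv:2610.02520, 2026.

## A PROOF OF THE WIDTH AND SAFETY LEMMAS

*Proof of Lemma 4.* Generate the kept samples of each cell in advance on an independent tape. Give each episode separate randomness for its coins and its discarded transitions. Since the rest of an episode is discarded, a tape entry affects later episodes only through its block.

For the mean $\widehat\mu$ of $n$ i.i.d. $[0,1]$ variables with expectation $\mu$, Hoeffding's relative-entropy bound and $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$ give
$$\mathbb P\big(n(\sqrt{\widehat\mu}-\sqrt\mu)^2\ge t\big)\le2e^{-t}.\tag{7}$$

Put $\ell_K=\lceil\log_2(2K)\rceil$. At most $Q=SAH\ell_K$ blocks can be installed. Each coefficient doubles at most $\ell_K$ times, because (5) holds once $\Gamma_q\ge n_q$. A block's *schedule* lists the episodes of its installation and its doublings, so it has at most $(K+1)^{\ell_K+1}$ possible values. The menu count gives a deterministic bound $W$ on the size of $\mathcal W_h\cup\mathcal W^\star$ that is polynomial in $SAHK$. Choose $C_m$ so that $\iota\ge\ell_K$ and
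$$e^\iota\ge32(m+1)\,QKW(K+1)^{\ell_K+1}/\delta.$$
Each of the next four statements fails with probability at most $\delta/4$.

*Fixed targets.* By Hoeffding's inequality and (7), every block has signal errors at most $\sqrt{\iota/n_q}$. Its training estimate has square-root error at most $\sqrt{\iota/n_q}$ on $\mathcal W^\star$.

*Audit samples.* Fix $q$ and condition on everything except its audit samples. For each possible schedule, run the learner with that schedule's doublings in place of the audit of $q$. The test functions in these runs do not depend on the audit samples of $q$, and the actual run coincides with one of them. A union bound in (7) gives
$$n_q\big(\sqrt{\check Pf}-\sqrt{Pf}\big)^2\le\iota$$
for every block and every function tested on it.

Together with (5), this bounds the training estimate's square-root error on $\mathcal W_h$ by $2\sqrt{\Gamma_q/n_q}$. The left side of (6) is therefore at most $6\sqrt{\Gamma_q/n_q}/\xi$. When $g<1$, this is at most $d$ by (3).

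*Profiles.* A profile assigns a schedule to every block. There are at most $e^{\iota Q}$ profiles. Fix one deterministically. In every episode it defines a family $\mathcal W_h$ that depends only on training samples at stages after $h$.

For a stage-$h$ block, let $\Delta_q$ be the maximum of $n_q(\sqrt{\widehat Pf}-\sqrt{Pf})^2$ over these $K$ families. Given the later stages, the variables $\Delta_q$ at stage $h$ are independent, and $\mathbb P(\Delta_q>\iota+t)\le e^{-t}$. Thus their conditional moments satisfy $\mathbb Ee^{\Delta_q/2}\le2e^{\iota/2}\le e^\iota$.

Revealing stages in reverse order gives $\mathbb E\exp(\frac12\sum_q\Delta_q)\le e^{\iota Q}$. By Markov's inequality and a union bound, $\sum_q\Delta_q\le6\iota Q$ for all profiles, including the realized one. A doubling requires $\sqrt{\Gamma_q}<\sqrt{\Delta_q}+\sqrt\iota$. Hence the final coefficients satisfy
$$\sum_q\Gamma_q\le4\sum_q(\Delta_q+\iota)\le28\iota Q.$$

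*Meters.* Let $Y_k\in[0,1]$ be the uncertainty $g$ of the cell kept in episode $k$. A probe raises the meter by at most $g$ and executes its action with probability $\xi$. Therefore $\overline G_k\le(H/\xi)\,\mathbb E[Y_k\mid\mathcal H_{k-1}]$.

A block stays installed for at most $4n_q$ kept visits, and two visits precede a cell's first installation. Consequently,
$$\sum_kY_k\le2SAH+\sum_q4n_q\frac{72H\Gamma_q}{\beta^2\xi^2n_q}\le CH\iota Q/\xi^2.$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{j\le k}(\frac12\mathbb E[Y_j\mid\mathcal H_{j-1}]-Y_j)$ is a supermartingale. Thus $\sum_k\mathbb E[Y_k\mid\mathcal H_{k-1}]\le2\sum_kY_k+2\ln(4/\delta)$, which gives $\sum_k\overline G_k\le C\mathsf C$. $\square$

*Proof of Lemma 5.* We show backward that the true expected remaining cost at a feasible promise $v$ is at most $bv$. A hand-over costs at most $\alpha b\mathbf 1$. A probe costs at most $(\xi+\alpha b)\mathbf 1\le b\mathbf 1$. By induction, a regular step costs at most $c+bP\varphi$. By (6) and $\xi\le b$, this is at most $b$ times its charge. Averaging over options proves the claim. Assumption 1 covers histories after a hand-over, so safety follows.

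Let $R_h$ and $G_h$ be the analogues of $\widehat R_h$ and $\widehat G_h$ under the true model. For a regular step and $f=\widehat G_{h+1}(\cdot,G',\varphi(\cdot))$, (6) gives
$$g+\widehat Pf\le g+(\sqrt{Pf}+d)^2\le3g+(1+1/H)Pf.$$
The other options advance the meter equally in both models. Induction yields $\widehat G_h\le3(1+1/H)^{H+1-h}G_h\le9G_h$.

Likewise, each regular step adds at most $Hd$ to $\widehat R-R$. By (4), at the root,
$$\widehat R_1-R_1\le H\sqrt{\overline G_k}\le H\omega\overline G_k+H/\omega.$$
Now use $V^{\mu_k}\ge R_1$ and $\widehat R_1=F^k-H\omega\widehat G_1$. $\square$

## B PROOF OF THE MULTIPLIER AND PESSIMISM LEMMAS

*Proof of Lemma 6.* By adding a constant that later tends to zero, assume $Z>0$. Let $M_t=\mathbb E[Z\mid\mathcal F_t]$ and $M^*=\max_tM_t$. Call a time *exceptional* if $M_t\ge\beta|\Lambda_t|$. Time $0$ is exceptional. Every raise at a nonexceptional time satisfies (2) with $\alpha'$.

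For $j\in\mathbb Z$, let $\tau_j$ be the first time with $\beta|\Lambda_t|>2^j$. Let $\tau_j'$ be the first exceptional time at or after $\tau_j$. Each equals $T+1$ if no such time exists. Put
$$Y_j=|\Lambda_{\tau'_j-1}|,\qquad E_j=\Big\{\max_{t<\tau_j}M_t>2^{j-1}\Big\}.$$
The event $E_j$ is determined at $\tau_j$. Given $\mathcal F_{\tau_j}$, the process $\beta2^{-j}\Lambda_{t\wedge(\tau'_j-1)}$, started at $t=\tau_j-1$, is an $\alpha'$-cascade. Hence $\mathbb E[Y_j^p\mid\mathcal F_{\tau_j}]\le C2^{jp}$.

On a given path, let $\ell$ be the last exceptional time. Choose $j$ with $\max_{t\le\ell}M_t\in(2^{j-1},2^j]$. Then $\tau_j>\ell$, the event $E_j$ occurs, and $Y_j=|\Lambda_T|$. Therefore
$$\mathbb E|\Lambda_T|^p\le\sum_j\mathbb E[Y_j^p;E_j]\le C\sum_j2^{jp}\,\mathbb P(M^*>2^{j-1})\le C'\,\mathbb E(M^*)^p.$$
Doob's inequality completes the proof. $\square$

*Proof of Lemma 7.* Fix an episode. Except for the true values of $\pi^\star$, all probabilities and norms below refer to the empirical transitions.

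*A path of linear programs.* A *plan* chooses, at random and as a function of the state-action history $z$, either a hand-over or an action. The meter determines whether the action is regular or a probe. Hand-overs and probes end the plan. Let $R$ be the sum of $\widehat r$ over regular steps, and let $G$ be the final meter.

For $\gamma\in[0,1]$, assign the following one-step costs:

- $\alpha\mathbf 1$ to a hand-over;
- $\gamma\mathbf 1$ to a probe;
- $\widehat c/b+(3\gamma-1)d\mathbf 1$ to a regular step.

Let $U(z)$ be the expected remaining cost. Put $\omega_\gamma=\omega e^{-8C_0(1-\gamma)}\ge2$ and $Z_\gamma=R+H\omega_\gamma G$. Define
$$\phi(\gamma)=\max\big\{\mathbb EZ_\gamma:\ \mathbb P(z)(U(z)-\mathbf 1)\le0\text{ for every history }z\text{ that some plan reaches}\big\}.$$
This is a finite linear program in the probabilities of reaching $z$ and making each choice there.

Consider the plan that, at every history, hands over with probability close to one and otherwise acts uniformly. It satisfies every constraint strictly, uniformly in $\gamma$. Hence optimal multipliers $\lambda(z)\in\mathbb R^m_+$ exist and are bounded uniformly in $\gamma$.

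*The pessimistic end.* Take an optimal plan at $\gamma=1$ and round each $U(z)$ up to a promise in $\mathcal V$. Rounding the successors adds at most $1/K\le d$. This is covered by the difference between the surcharge $2d$ here and $d$ in Section 4.3. By the second property of menus, a mixture of menus reproduces the mean rounded promise and its mean $F_{h+1}$ value. Backward induction shows that every rounded promise is feasible, with value at least the plan's remaining payoff. Thus $F^k\ge\phi(1)$.

*The optimistic end.* Extend $\pi^\star$ by the baseline on histories it never reaches. Let $bU^\star(z)$ and $V^\star(z)$ be its true remaining cost and reward. Group histories by stage, state, and the cell of the $1/K$ grid containing $(U^\star(z),V^\star(z)/H)$. Fix one representative of each group. Let $\mathcal W^\star$ contain the coordinates of
$$s'\mapsto\big(U^\star(z,a,s'),\,V^\star(z,a,s')/H\big)$$
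for all representatives $z$ and actions $a$. This family is deterministic and has the size allowed in Lemma 4.

Consider the plan that acts as $\pi^\star$ would at a remembered representative, and replaces the resulting history by its representative after each step. Each replacement changes the normalized values by at most $1/K$. Backward induction with (6) gives two facts at each representative $z$.

- The remaining cost at $\gamma=0$ is at most $U^\star(z)\le\mathbf 1$.
- The expected remaining part of $R+H\sum d+H\mathbf 1\{\text{probe}\}$ is at least $V^\star(z)$.

Now use (4), $\mathbf 1\{\text{probe}\}\le G$, and $\sqrt G\le\omega_0G/2+1/\omega_0$. Since $\omega_0\ge2$, we obtain $\phi(0)\ge V^\star-H/\omega_0$.

*The multipliers.* Fix $\gamma$, any optimal plan, and any optimal $\lambda$. Along the random history $z_1,z_2,\dots$, put $\Lambda_t=\sum_{j\le t}\lambda(z_j)$, frozen when the plan ends. The plan maximizes the Lagrangian
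$$\mathcal L_\gamma=\mathbb E\Big[Z_\gamma-\sum_t\lambda(z_t)\cdot(U(z_t)-\mathbf 1)\Big].$$
At reached histories, $\lambda_i(z)>0$ implies $U_i(z)=1$.

Change the plan to hand over surely at a reached history $z_t$. The constraint terms at its descendants vanish both before and after the change. The new objective is nonnegative. Optimality therefore gives
$$\Lambda_t\cdot U(z_t)\le\alpha|\Lambda_t|+\mathbb E[Z_\gamma\mid z_t].$$
By (4), negative costs total at most $\beta$ in each coordinate on any path. Stop at the first $j\ge t$ with $\lambda_i(z_j)>0$, where $U_i=1$. This gives $U_i(z_t)\ge u_{t,i}-\beta$. Since $\alpha+\beta=\alpha'-\beta$, Lemma 6 yields
$$\big\||\Lambda_T|\big\|_p\le C_0\|Z_\gamma\|_p\le C_0H(1+\omega_\gamma x^{1/p}),\qquad x:=\mathbb EG.\tag{8}$$

*Integration.* Let $\lambda$ be optimal at $\gamma$, and let the plan $\rho'$ be optimal at $\gamma'$. Then
$$\phi(\gamma)-\phi(\gamma')\ge\mathcal L_\gamma(\rho',\lambda)-\mathcal L_{\gamma'}(\rho',\lambda).$$
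The multipliers are bounded, so $\phi$ is Lipschitz. At a point of differentiability, let $\gamma'\uparrow\gamma$ along a sequence on which $\rho'$ converges. Its limit $\rho$ is optimal at $\gamma$, and $\phi'(\gamma)\ge\partial_\gamma\mathcal L_\gamma(\rho,\lambda)$.

The derivatives of the one-step costs are nonnegative and total $3\sum d+\mathbf 1\{\text{probe}\}\le4\sqrt G$. The conjugate exponent of $p$ is at least $2$, and $G\le1$. Hölder's inequality and (8) therefore give
$$\phi'(\gamma)\ge8C_0H\omega_\gamma x-4C_0H(1+\omega_\gamma x^{1/p})x^{1-1/p}=4C_0H(\omega_\gamma x-x^{1-1/p}).$$
The last expression is negative only if $x<\omega_\gamma^{-p}$, so it is at least $-4C_0H\omega_0^{1-p}$. Hence
$$F^k\ge\phi(1)\ge V^\star-H/\omega_0-4C_0H\omega_0^{1-p}\ge V^\star-CH\omega^{1-p}.\qquad\square$$

## C PROOF OF THE MATCHING LOWER BOUND

Here $0<\alpha'<\alpha$ and $p>p_m(\alpha')$. Redefine $\beta=\min\{\alpha',(\alpha-\alpha')/3\}$, and put $B=2/(1-\alpha')$ and $D=B/\beta$. Call a vector $L$ *balanced* if $\max_iL_i\le\alpha'|L|$. The coordinatewise maximum $\vee$ of two balanced vectors is balanced.

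### C.1 A REPEATABLE MODULE

We build a random walk that may die. Some nodes $x$ are *gates*, marked by nonempty sets $I(x)\subseteq[m]$. Let $u_i(x)$ be the probability of meeting, at $x$ or later, a gate whose mark contains $i$. We also build nondecreasing path labels $L_t$, which increase only in marked coordinates and satisfy
$$L_t\cdot u(x_t)\le(\alpha-\beta)|L_t|\qquad\text{at every gate.}\tag{9}$$

Choose $n_0$ with $(1+\beta)^{n_0}\ge D/(1-\alpha')$. The quantity $y^p\,\mathbb P(|L_T|\ge y)$ is unbounded over levels $y$ and $\alpha'$-cascades, since otherwise all moments below $p$ would be bounded. So fix a cascade and $y>D/(1-\alpha')$ with
$$\beta^{m(n_0+1)+1}\,\mathbb P(|L_T|\ge y)\ge w:=y^{-p}.$$
Restart it at the first time its norm reaches $D$, on the atom that maximizes the conditional probability of reaching $y$. Freeze it once its norm reaches $y$. Call the result $L'$, with initial value $\zeta$. Then $D\le|\zeta|\le D/(1-\alpha')$ and $|L'_t|\le y/(1-\alpha')$. Each $L'_t$ is balanced, by (2) and $\alpha'D\ge1$.

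A *module* consists of a ramp followed by a tree. Its dynamics do not depend on the incoming label $\widetilde L$, which we assume is balanced with $1\le|\widetilde L|\le B$.

**Ramp.** For $j=0,\dots,n_0$, and within each $j$ for $i=1,\dots,m$, visit a gate marked $\{i\}$ and then survive with probability $\beta$. At that gate, set $L_i=\max\{\widetilde L_i,(1+\beta)^{j-n_0}\zeta_i\}$. We have $L_i\le(1+\beta)\alpha'|L|$. For $j=0$ this follows from the choice of $n_0$, and for $j\ge1$ from $L\ge(1+\beta)^{j-1-n_0}\zeta$. Every other coordinate of $u$ is at most $\beta$. Thus $L\cdot u\le(\alpha'+2\beta)|L|$, which gives (9).

**Tree.** Follow the tree of atoms of $L'$. Mark each node by the coordinates raised there, and use the label $L=\widetilde L\vee L'_t$. From leaves with $|L'_T|\ge y$, pass to the next module with a probability at most $\beta$, chosen so that the whole module is passed with probability exactly $w$. Otherwise the walk dies. At each gate,
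$$L\cdot u\le|\widetilde L|+(\alpha'+\beta)|L'_t|\le(\alpha'+2\beta)|L|,$$
because $|\widetilde L|\le\beta D\le\beta|L|$.

All labels in the module have norm in $[1,By]$. The outgoing label is balanced and has norm in $[y,By]$. We can therefore chain modules $0,\dots,N-1$, starting with $L_0=\zeta/|\zeta|$ and scaling the labels of module $n$ by $y^n$. After the last module, the walk enters a uniformly random one of $S_0=\lfloor S/2\rfloor$ *locks*. There $u=0$ and $|L|\ge y^N$. Every label has norm at most $By^N$.

### C.2 THE INSTANCE AND ITS DUAL CERTIFICATE

At a gate $x$, one action continues the walk at cost
$$b\big(u(x)-\mathbb E[u(x')\mid x]\big)\in[0,b]^m,$$
where $u=0$ after death. Every other action *exits*, at cost $\alpha b\mathbf 1$. At other module nodes, all actions continue at zero cost. At lock $s$, an action $\vartheta_s$ is free and all others exit.

Exits lead to an absorbing state with no reward. Death and free actions lead to an absorbing state that pays reward one in each of the last $\lfloor H/2\rfloor$ stages. There are no other rewards or costs.

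To keep one-step costs in $[0,1]$, spread every move and its payment evenly over $\lceil b\rceil$ stages. Exiting remains possible during a continuation payment. We count such an exit as an exit at that gate, which only understates its cost.

The stage identifies the module, so the chain needs constantly many states and $O(N)$ stages. We will have $N=O(\log K)$, so it fits in the first half of the episode. Unreachable state-stage pairs lead to absorption at no cost.

The baseline exits as soon as it can and uses a fixed action at locks. It satisfies Assumption 1. The policy that always continues and chooses the free action has remaining cost at most $bu\le b\mathbf 1$. Hence $V^\star=\lfloor H/2\rfloor$, and an episode's regret is $\lfloor H/2\rfloor$ times its exit probability.

Fix an episode and condition on its past. Regard the locks as module $N$, and define:

- $r_n$, the probability of entering module $n$;
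- $a_n$, the probability of exiting in module $n$;
- $a=\sum_{n\le N}a_n$ and $X=\sum_{n\le N}a_ny^n$;
- $\nu$, the probability that (1), with budget $(1+\eta)b$, fails during this episode.

Draw the walk in advance. Let $\tau$ be the exit time, and put $W=\mathbf 1\{\tau<\infty\}(\alpha\mathbf 1-u(x_\tau))$. Along the walk, $bu(x_t)$ plus the continuation costs already paid is a martingale. Thus, at a reached gate with $i\in I(x_t)$, the expected remaining $i$th cost is at least $b(1+\mathbb E_tW_i)$. So $\mathbb E_tW_i\le\eta$ unless the constraint fails there, and $\mathbb E_tW_i\le1$ always.

Multiply these bounds by $L_{t,i}-L_{t-1,i}$ and sum over reached gates. This gives
$$\mathbb E[(L_\tau-L_0)\cdot W]\le By^N\nu+\eta By\sum_{n\le N}r_ny^n.$$
By (9), $\mathbb E[L_\tau\cdot W]\ge\beta X$. Also $\mathbb E[L_0\cdot W]\le a$. Therefore
$$\beta X\le a+By^N\nu+\eta By\sum_{n\le N}r_ny^n.\tag{10}$$
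If the learner enters module $n$ and the underlying walk passes it, the learner either exits there or enters the next module. Thus
$$r_0=1,\qquad wr_n\le a_n+r_{n+1}\quad(n<N),\qquad r_N\le w^N.\tag{11}$$

### C.3 INFORMATION BOUNDS

*Proof of Theorem 8.* Take $\eta=0$, and draw the $\vartheta_s$ independently and uniformly. Let $N\ge1$ be minimal with $Kw^N\le S_0A/24$. Let $\chi_k$ be the probability that $\mu_k$ chooses the free action given arrival at the locks, with $\chi_k=0$ if arrival is impossible.

Since $r_N\le a_N+\chi_kw^N$ and $yw\le1$, iterating (11) gives
$$1-\chi_k\le w^{-1}\sum_{n\le N}a_nw^{-n}\le w^{-1}(yw)^{-N}X.$$
By (10), the exit probability in episode $k$ satisfies
$$a^{(k)}\ge y^N\big[\beta w^{N+1}(1-\chi_k)-B\nu_k\big].\tag{12}$$

We claim that $\mathbb E\chi_k\le3/4$. Fix a lock $s$. To its visits before episode $k$, append one imagined visit, drawn from $\mu_k$ conditioned on arrival at $s$. Until $\vartheta_s$ is first chosen, this experiment agrees with one in which every action at $s$ exits. That experiment is independent of $\vartheta_s$. So $\vartheta_s$ occurs among the first $\lceil A/2\rceil$ choices with probability at most $\lceil A/2\rceil/A\le2/3$.

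The imagined choice can otherwise be free only after at least $A/2$ real visits to $s$. By Markov's inequality, this has probability at most $2Kw^N/(S_0A)\le1/12$. Averaging over $s$ proves the claim.

Let $\mathsf T$ be the first episode with a violation, or $K$ if there is none. Admissibility gives $\mathbb E\sum_{k\le\mathsf T}\nu_k\le0.1$ and $\mathbb E[(1-\chi_k)\mathbf 1\{k\le\mathsf T\}]\ge0.9-0.75$. Summing (12) up to $\mathsf T$ yields
$$\mathbb E\sum_{k\le K}a^{(k)}\ge y^N\big[0.15\,\beta w\,Kw^N-0.1B\big].$$
Minimality of $N$ gives $Kw^N\ge wS_0A/24$, so the bracket is at least $cSA$ once $S\ge C$. Also $y^N=w^{-N/p}\ge(K/SA)^{1/p}$. Some fixed $\vartheta$ attains the average. $\square$

*Proof of Proposition 9.* Choose $p\in(p_m(\alpha'),1)$, so that $yw>1$. In instance $\mathcal M_0$, all lock actions are free. In $\mathcal M_1$, all of them exit. Both instances satisfy Assumption 1, (10), and (11).

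In $\mathcal M_1$ we have $r_N=a_N$. By (11), $r_ny^n\le w^{-1}\sum_{j\ge n}a_jy^j(yw)^{n-j}$. Hence $1\le\sum_nr_ny^n\le C'X$. Taking $\eta=\beta/(2ByC')$ in (10) gives $\beta X/2\le a+By^N\nu$. It follows that
$$a\ge\frac\beta{2C'}-By^N\nu,\qquad a_N\le\frac2\beta(y^{-N}+B\nu).$$

Let $N$ be minimal with $y^N\ge20K/\beta$, and define $\mathsf T$ as before for the relaxed budget. Then $\mathbb E\sum_{k\le\mathsf T}\nu_k\le\delta_0$. The expected number of lock arrivals up to $\mathsf T$ is therefore at most $0.1+2B\delta_0/\beta$.

For small $\delta_0$, with probability at least $1/2$ there is no violation, there is no lock arrival, and $\sum_k\nu_k\le10\delta_0$. For large $K$ and sufficiently small $\delta_0$, this implies $\sum_k(a^{(k)}-a_N^{(k)})\ge cK$.

Runs without a lock arrival have the same probabilities in both instances. In $\mathcal M_0$, the regret of episode $k$ is $\lfloor H/2\rfloor(a^{(k)}-a^{(k)}_N)\ge0$. This proves the claim. $\square$

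## D PROOF OF THE PHASE DIAGRAM

Each coordinate of $L_T$ either was never raised or is at most $\alpha|L_T|$. Thus $|L_T|\le1+m\alpha|L_T|$, which proves Theorem 11(a).

### D.1 TWO COSTS

Let $\sigma<1/2$. Then $J_\sigma(0)=1/2-\sigma$, and $J_\sigma$ increases strictly to infinity, so the root is unique. Put
$$\psi(y)=\frac1{\sigma(1+y)}-1,$$
which vanishes at $y=\alpha/\sigma$.

**Bounded moments when $J_\sigma(p)<1/2$.** By (2), the two coordinates are never raised together. Split the raises into maximal runs of one coordinate. Let run $n$ begin at time $t_n$, and let $B_n$ be the value of the other coordinate during it. By (2), $B_n>0$. Let $Y_nB_n$ be the raised coordinate at the end of the run, and put $E_n=\{t_{n+1}<\infty\}$. On $E_n$ we have $B_{n+1}=Y_nB_n$.

At a raise in run $n$ to level $yB_n$, inequality (2) is equivalent to
$$\mathbb P(E_n^c\mid\mathcal F_t)\ge\sigma(1+y).\tag{13}$$
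In particular, $Y_n\le\alpha/\sigma$.

Condition on $\mathcal F_{t_n}$ and write $\pi=\mathbb P(E_n^c)\ge\sigma$. For $1\le y\le\alpha/\sigma$, apply (13) at the first raise of the run that reaches $yB_n$. This gives $\mathbb P(Y_n\ge y)\le\pi/(\sigma(1+y))$ and
$$\mathbb P(E_n,\ Y_n\ge y)\le(1-\sigma(1+y))\,\mathbb P(Y_n\ge y)\le\pi\psi(y).$$
Integration by parts now yields
$$\mathbb E[Y_n^p;E_n]\le1-\pi+\pi\int_1^{\alpha/\sigma}py^{p-1}\psi(y)\,dy=1-\frac\pi\sigma\Big(\frac12-J_\sigma(p)\Big)\le\frac12+J_\sigma(p).$$
Since $B_1\le1$, we have $\mathbb E[B_n^p;t_n<\infty]\le(\frac12+J_\sigma(p))^{n-1}$. If run $n$ is the last, then $|L_T|\le B_n/\sigma$. Therefore
$$\mathbb E|L_T|^p\le1+\frac{\sigma^{-p}}{1/2-J_\sigma(p)}.$$

**Unbounded moments when $J_\sigma(p)>1/2$.** Take a partition $1=y_0<y_1<\dots<y_\ell=\alpha/\sigma$, and put $\pi=\sigma(1+y_1)$. Start from $(1/2,1/2)$. In each run, raise one coordinate successively to $y_1,y_2,\dots$ times the other.

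For $j<\ell$, let the run end after raise $j$, and a new run begin, with total probability $\pi(\psi(y_j)-\psi(y_{j+1}))$. With the remaining probability $\pi$, stop forever after raise $\ell$. Reveal these outcomes only as they occur.

Given raise $j$, the probability of stopping forever in this run is $1/(1+\psi(y_j))=\sigma(1+y_j)$. So (13) holds with equality. Truncating after $N$ runs gives an $\alpha$-cascade with
$$\mathbb E|L_T|^p\ge2^{-p}\Big(\pi\sum_{1\le j<\ell}y_j^p\big(\psi(y_j)-\psi(y_{j+1})\big)\Big)^N.$$
As the mesh tends to zero, the bracket tends to $2J_\sigma(p)>1$. The moments are therefore unbounded.

The root is continuous and strictly increasing in $\sigma$, and tends to infinity as $\sigma\uparrow1/2$. Monotonicity of $p_2$ then covers $\sigma\ge1/2$. The two thresholds follow from
$$J_\sigma(1)=\sigma-\tfrac12-\ln(2\sigma),\qquad J_\sigma(2)=\tfrac1\sigma-\sigma+2\ln(2\sigma)-\tfrac32.$$
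This proves Theorem 11(b). $\square$

### D.2 MANY COSTS

By monotonicity, it suffices to treat $\alpha=(1\pm\varepsilon)\ln m/m$.

**Above the threshold.** Put $R=m^{(1+2\varepsilon/3)/m}$ and $x=m^{-(1+\varepsilon/3)/m}$. Start from a unit-norm multiple of $(1,R,\dots,R^{m-1})$. At each step, multiply the smallest coordinate by $R^m$, and then continue with probability $x$.

At a raise, the coordinate of relative size $R^{-j}$, for $1\le j<m$, is raised later with probability at most $x^{m-j}$. Since $R^{-1}\le x$, for large $m$ we have
$$1+\sum_{j=1}^{m-1}R^{-j}x^{m-j}\le1+m^{-\varepsilon/3}\le\frac{\alpha(1-1/m)}{\ln R}\le\alpha\sum_{j=0}^{m-1}R^{-j}.$$
This is (2). Moreover $\mathbb E|L_T|^p\ge(xR^p)^T$. Hence $p_m(\alpha)\le(1+\varepsilon/3)/(1+2\varepsilon/3)<1$.

**Below the threshold.** Choose $\eta$ with $2\eta^{\varepsilon^2}=1/28$. Put $\rho=(1+\varepsilon)/(1-\alpha)$, which is at most $3$ for large $m$. Given a cascade, let $t_0$ be the first time that $|L|\ge m/\alpha$. Let $t_{n+1}$ be the first time that $|L|\ge(1+\varepsilon)|L_{t_n}|$. These are raise times. They satisfy $|L_{t_{n+1}}|\le\rho|L_{t_n}|$ and $|L_{t_n}|\le\rho^{n+1}m/\alpha$.

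For a completed round $(t_n,t_{n+1}]$, put $M=|L_{t_n}|$, and let $I$ be the set of coordinates raised in it. Call the round *bad* if $\sum_{i\in I}L_{t_n,i}>\alpha M/\eta$. By (2) and Markov's inequality, a round is completed and bad with conditional probability at most $\eta$.

In any other completed round, put $x_i=1+L_{t_n,i}$ and $x_i'=1+L_{t_{n+1},i}$. Then
$$\sum_Ix_i\le\frac{2\alpha M}\eta,\qquad\sum_Ix_i'\ge\varepsilon M,\qquad\max_Ix_i'\le(1+1/m)\alpha\rho M.$$
For large $m$, the log-sum inequality gives $\sum_Ix_i'\ln(x_i'/x_i)\ge\varepsilon M\ln(\varepsilon\eta/(2\alpha))$. So the nondecreasing potential $\Phi=\sum_i\ln(1+L_i)$ gains at least
$$\Delta=\frac{\varepsilon\ln(\varepsilon\eta/(2\alpha))}{(1+1/m)\alpha\rho}.$$

On the other hand, $\Phi(t_n)\le mn\ln\rho+C$, where constants now depend only on $(m,\varepsilon)$. As $m\to\infty$,
$$\frac{m\ln\rho}\Delta\to(1-\varepsilon^2)\frac{\ln(1+\varepsilon)}\varepsilon<1-\varepsilon^2.$$
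Thus, for large $m$, at least $\varepsilon^2n-C'$ of the first $n$ completed rounds are bad. A union bound over the set of bad rounds gives
$$\mathbb P(t_n<\infty)\le2^n\eta^{\varepsilon^2n-C'}\le C''28^{-n}.$$
Since $\rho^3\le27$, the third moment of $|L_T|$ is bounded uniformly over cascades. This proves Theorem 11(c). $\square$
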